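# A SHORT PROOF OF THE GENERIC TURNPIKE THEOREM FOR DISCRETE TIME ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

We give a short proof of two theorems of Zaslavski on discrete-time zero-sum games with compact convex state sets in Euclidean spaces and continuous convex-concave costs. They state that a generic cost has a turnpike, stable under perturbations of the cost, and admits an overtaking optimal pair from every initial state. We show that both conclusions hold for every strictly convex-concave cost, and that such costs are generic. Both follow from one lemma: for these costs, an equilibrium path strictly overtakes every other path with the same boundary values.

## 1. Introduction

Turnpike theorems say that optimal paths over a long time interval stay near a stationary state, except close to the ends of the interval. They originate in the theory of economic growth [3, 6, 7]; for games, see [2, 5, 10]. In this paper we reprove, at full strength, the two main theorems of Zaslavski [9].

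Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces. All norms below are Euclidean. Let $\mathfrak M$ consist of the continuous functions $f:X^2\times Y^2\to\mathbb R$ such that $f(\cdot,\eta)$ is convex for every $\eta\in Y^2$ and $f(\xi,\cdot)$ is concave for every $\xi\in X^2$. It is a complete metric space under $\rho(f,g)=\max|f-g|$. If the players choose sequences $x=\{x_i\}\subset X$ and $y=\{y_i\}\subset Y$, then over $n$ steps the first pays the second
$$S_n^f(x,y)=\sum_{i=0}^{n-1}f(x_i,x_{i+1},y_i,y_{i+1}).$$
The following two notions are those of [9].

*Definition 1.1.* Let $M\ge0$. A pair $\{x_i\}_{i=0}^n\subset X$, $\{y_i\}_{i=0}^n\subset Y$ is *$(f,M)$-good* if
$$S_n^f(x,y)-S_n^f(u,y)\le M,\qquad S_n^f(x,v)-S_n^f(x,y)\le M \tag{1.1}$$
whenever $\{u_i\}_{i=0}^n\subset X$ and $\{v_i\}_{i=0}^n\subset Y$ satisfy $(u_i,v_i)=(x_i,y_i)$ for $i=0,n$.

*Definition 1.2.* A pair $\{x_i\}_{i=0}^\infty\subset X$, $\{y_i\}_{i=0}^\infty\subset Y$ is *$(f)$-overtaking optimal* if
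$$\limsup_{T\to\infty}\big[S_T^f(x,y)-S_T^f(u,y)\big]\le0,\qquad \limsup_{T\to\infty}\big[S_T^f(x,v)-S_T^f(x,y)\big]\le0 \tag{1.2}$$
whenever $\{u_i\}_{i=0}^\infty\subset X$ and $\{v_i\}_{i=0}^\infty\subset Y$ satisfy $(u_0,v_0)=(x_0,y_0)$.

The proof in [9] penalizes the distance to a static saddle point and estimates how often good pairs return near that point. It then repeats these estimates for time-dependent one-player problems, and builds the generic set from a hierarchy of neighborhoods. Twenty-two lemmas prepare this last step.

We argue through uniqueness instead. For a strictly convex-concave cost, an equilibrium strictly overtakes every other path with the same boundary values (Lemma 6.1). Two paths cannot strictly overtake each other, so equilibria are unique. In particular, the equilibrium on the whole time axis equals its own shift and is therefore constant. This constant is the turnpike, and one passage to the limit gives all the turnpike assertions. No return-time estimates or auxiliary control problems are needed, and the overtaking theorem no longer depends on the turnpike theorem. Beyond elementary compactness and convexity, we use only the classical minimax theorem.

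Several ingredients are borrowed. The function $F_g$ of Section 3 is that of Nikaidô and Isoda [8]. Comparing two programs with their average, and distinguishing summable from nonsummable losses, are old devices of growth theory; see [3, 6, 7]. The genericity of strict convexity is a standard category argument (compare Klee [4]), and deducing shift invariance from uniqueness is familiar from statistical mechanics. Besides [9], the closest work is that of Carlson and Haurie [2], who prove existence, uniqueness and asymptotic stability of overtaking equilibria for a class of strictly diagonally concave games. Our contribution is the short route to the theorems of [9], including their assertions on approximate equilibria and perturbed costs.

## 2. Main results

Let $\mathfrak F$ be the set of $f\in\mathfrak M$ for which every $f(\cdot,\eta)$ is strictly convex on $X^2$ and every $f(\xi,\cdot)$ is strictly concave on $Y^2$.

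**Theorem 2.1.** *The set $\mathfrak F$ is a countable intersection of open dense subsets of $\mathfrak M$, and every $f\in\mathfrak F$ has the following properties.*

(1) *Exactly one point $(x_f,y_f)\in X\times Y$ satisfies*
$$\sup_{y\in Y}f(x_f,x_f,y,y)=f(x_f,x_f,y_f,y_f)=\inf_{x\in X}f(x,x,y_f,y_f). \tag{2.1}$$

(2) *Given $\epsilon>0$, one can find a neighborhood $U$ of $f$ in $\mathfrak M$, an integer $n_0\ge2$ and $\delta>0$ as follows. If $g\in U$, $n\ge2n_0$, and the pair $\{x_i\}_{i=0}^n$, $\{y_i\}_{i=0}^n$ is $(g,\delta)$-good, then*
$$\|x_j-x_f\|,\ \|y_j-y_f\|\le\epsilon \tag{2.2}$$
*for all integers $j\in[n_0,n-n_0]$. The lower limit $n_0$ may be replaced by $0$ if $\|x_0-x_f\|,\|y_0-y_f\|\le\delta$. The upper limit $n-n_0$ may be replaced by $n$ if $\|x_n-x_f\|,\|y_n-y_f\|\le\delta$.*

**Theorem 2.2.** *For every $f\in\mathfrak F$ and every $a\in X\times Y$, there is exactly one $(f)$-overtaking optimal pair with $(x_0,y_0)=a$.*

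These statements contain Theorems 2.1 and 2.2 of [9]. They add an explicit generic set and the uniqueness of the overtaking optimal pair.

## 3. Definitions and notations

Put $Z=X\times Y$, and identify $Z^2$ with $X^2\times Y^2$ by reordering the coordinates. For $g\in\mathfrak M$ and points $p=(\xi,\eta)$, $q=(\xi',\eta')$ of $X^2\times Y^2$, set
$$F_g(p,q)=g(\xi,\eta')-g(\xi',\eta).$$

A *path* is a two-sided sequence $z=\{z_i\}_{i\in\mathbb Z}\subset Z$. Write $\hat z_i=(z_i,z_{i+1})\in Z^2$. For paths $z,w$ and an integer $T\ge1$, set
$$G_T^g(z,w)=\sum_{i=-T}^{T-1}F_g(\hat z_i,\hat w_i).$$
Since $F_g$ is antisymmetric,
$$G_T^g(z,w)=-G_T^g(w,z). \tag{3.1}$$
If $z_i=(x_i,y_i)$ and $w_i=(u_i,v_i)$, then $G_T^g(z,w)$ is the sum of the two players' gains from switching unilaterally from $z$ to $w$:
$$\begin{aligned}
G_T^g(z,w)={}&\sum_{i=-T}^{T-1}\big[g(x_i,x_{i+1},y_i,y_{i+1})-g(u_i,u_{i+1},y_i,y_{i+1})\big]\\
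&+\sum_{i=-T}^{T-1}\big[g(x_i,x_{i+1},v_i,v_{i+1})-g(x_i,x_{i+1},y_i,y_{i+1})\big].
\end{aligned}\tag{3.2}$$
If $z$ and $w$ differ at only finitely many times, then $G_T^g(z,w)$ has the same value for every $T$ such that $(-T,T)$ contains these times. Denote this value by $G^g(z,w)$.

*Definition 3.1.* Let $J\subset\mathbb Z$ and $\delta\ge0$. A path $z$ is a *$(g,\delta)$-equilibrium on $J$* if $G^g(z,w)\le\delta$ for every path $w$ that differs from $z$ only on a finite subset of $J$. When $\delta=0$ we call it a *$g$-equilibrium on $J$*.

This property is preserved when $J$ is replaced by a subset, and when $z$ and $J$ are shifted together. By (1.1) and (3.2), any path extending a $(g,\delta)$-good pair on $[0,n]$ is a $(g,2\delta)$-equilibrium on $\{1,\dots,n-1\}$.

## 4. Preliminary results

We use the minimax theorem in the following form [1, Chapter 6, Section 2, Theorem 8]. If $A,B$ are nonempty compact convex subsets of Euclidean spaces, and $H:A\times B\to\mathbb R$ is continuous, convex in the first variable and concave in the second, then there is $(\alpha^*,\beta^*)\in A\times B$ such that
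$$H(\alpha^*,\beta)\le H(\alpha^*,\beta^*)\le H(\alpha,\beta^*)\qquad\text{for all }\alpha\in A,\ \beta\in B.$$

For $f\in\mathfrak M$ and $p,q\in Z^2$, define the midpoint defect
$$d_f(p,q)=2F_f\Big(p,\frac{p+q}2\Big)-F_f(p,q). \tag{4.1}$$
For $k\ge1$, let $\mathfrak F_k$ be the set of $f\in\mathfrak M$ for which $d_f$ has a positive lower bound on $\{(p,q):\|p-q\|\ge1/k\}$.

**Proposition 4.1.** *We have $\mathfrak F=\bigcap_k\mathfrak F_k$, and each $\mathfrak F_k$ is open and dense in $\mathfrak M$.*

*Proof.* For $p=(\xi,\eta)$ and $q=(\xi',\eta')$,
$$d_f(p,q)=\Big[f(\xi,\eta)+f(\xi',\eta)-2f\big(\tfrac{\xi+\xi'}2,\eta\big)\Big]+\Big[2f\big(\xi,\tfrac{\eta+\eta'}2\big)-f(\xi,\eta)-f(\xi,\eta')\Big].$$
Thus $d_f\ge0$, and $f\in\mathfrak F$ exactly when $d_f(p,q)>0$ for all $p\ne q$. By compactness this means that $f\in\bigcap_k\mathfrak F_k$. Each $\mathfrak F_k$ is open because $|d_f-d_g|\le6\rho(f,g)$. It is dense because $f(\xi,\eta)+r(\|\xi\|^2-\|\eta\|^2)$ belongs to $\mathfrak F$ for all $f\in\mathfrak M$ and $r>0$. $\square$

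## 5. The existence of equilibrium paths

Convergence of paths is pointwise convergence. Convergence of subsets of $\mathbb Z$ is pointwise convergence of their indicator functions.

**Proposition 5.1.** *Let $g_k\to f$ in $\mathfrak M$, let $\delta_k\to0$, and let $z^k$ be a $(g_k,\delta_k)$-equilibrium on $J_k$. Then along a subsequence $z^k\to z$ and $J_k\to J$, where $z$ is an $f$-equilibrium on $J$.*

*Proof.* A convergent subsequence exists because $Z^{\mathbb Z}\times\{0,1\}^{\mathbb Z}$ is compact and metrizable. Let $w=z$ outside a finite set $A\subset J$, and fix $T$ with $A\subset(-T,T)$. Let $w^k$ equal $w$ on $A$ and $z^k$ elsewhere. For large $k$ in the subsequence we have $A\subset J_k$, so $G_T^{g_k}(z^k,w^k)\le\delta_k$. Since $w^k\to w$, passing to the limit in this finite sum gives $G^f(z,w)\le0$. $\square$

**Proposition 5.2.** *For every $f\in\mathfrak M$, every $J\subset\mathbb Z$ and every path $b$, some $f$-equilibrium on $J$ equals $b$ outside $J$.*

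*Proof.* Put $J_k=J\cap(-k,k)$ and fix $(x_i,y_i)=b_i$ for $i\notin J_k$. The sum $\sum_{i=-k}^{k-1}f(x_i,x_{i+1},y_i,y_{i+1})$ is continuous, convex in $(x_i)_{i\in J_k}$ and concave in $(y_i)_{i\in J_k}$, so it has a saddle point. By (3.2), the resulting path $z^k$ is an $f$-equilibrium on $J_k$. It equals $b$ outside $J$, and $J_k\to J$. Apply Proposition 5.1. $\square$

## 6. A preliminary lemma for Theorems 2.1 and 2.2

From now on $f\in\mathfrak F$ is fixed, and we write $F$ and $G_T$ for $F_f$ and $G^f_T$.

**Lemma 6.1.** *Let $z$ be an $f$-equilibrium on $J$, and let $w\ne z$ be a path that equals $z$ outside $J$. Then*
$$\limsup_{T\to\infty}G_T(z,w)<0.$$

*Proof.* Put $m=(z+w)/2$, $d_i=d_f(\hat z_i,\hat w_i)\ge0$ and $D=\sum_{i\in\mathbb Z}d_i$. Since $w\ne z$, Proposition 4.1 gives $0<D\le\infty$.

Let $m^T$ equal $m$ on $(-T,T)$ and $z$ elsewhere. It differs from $z$ only on $J\cap(-T,T)$, so $G_T(z,m^T)\le0$. Hence, by (4.1),
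$$G_T(z,w)=2G_T(z,m)-\sum_{i=-T}^{T-1}d_i\le2E_T-\sum_{i=-T}^{T-1}d_i, \tag{6.1}$$
where $E_T=G_T(z,m)-G_T(z,m^T)$. Only the first and last steps contribute to this difference:
$$\begin{aligned}
E_T={}&F\big(\hat z_{-T},(m_{-T},m_{1-T})\big)-F\big(\hat z_{-T},(z_{-T},m_{1-T})\big)\\
&+F\big(\hat z_{T-1},(m_{T-1},m_T)\big)-F\big(\hat z_{T-1},(m_{T-1},z_T)\big).
\end{aligned}$$

If $D=\infty$, then $G_T(z,w)\to-\infty$ by (6.1), because $|E_T|\le4\max|F|$.

If $D<\infty$, then $d_i\to0$ as $|i|\to\infty$. Since $f$ lies in every $\mathfrak F_k$, this forces $\|w_i-z_i\|\to0$, and so $\|m_i-z_i\|\to0$. The uniform continuity of $F$ now gives $E_T\to0$, and (6.1) yields $\limsup_T G_T(z,w)\le-D<0$. $\square$

**Corollary 6.2.** *Two $f$-equilibria on $J$ that agree outside $J$ are equal.*

*Proof.* If they were distinct paths $z$ and $w$, then $G_T(z,w)$ and $G_T(w,z)$ would both be negative for large $T$, contrary to (3.1). $\square$

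## 7. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* The assertion about the set $\mathfrak F$ is Proposition 4.1.

(1) By Proposition 5.2 and Corollary 6.2, there is exactly one $f$-equilibrium on $\mathbb Z$. Its shift by one step is also an $f$-equilibrium on $\mathbb Z$, so it is constant. Call its value $c=(x_f,y_f)$. Lemma 6.1, applied to this path and any other constant path, gives
$$f(x_f,x_f,y,y)<f(x,x,y_f,y_f)\qquad\text{for all }(x,y)\in Z\setminus\{c\}. \tag{7.1}$$
Taking $x=x_f$, and then $y=y_f$, we obtain (2.1). Any point $(x,y)$ with the property (2.1) satisfies
$$f(x,x,y_f,y_f)\le f(x,x,y,y)\le f(x_f,x_f,y,y),$$
so it equals $c$ by (7.1).

(2) Fix $\epsilon>0$. We claim that some integer $N\ge2$ has the following property.

> (P) Let $g\in\mathfrak M$ satisfy $\rho(g,f)\le1/N$, let $z$ be a $(g,1/N)$-equilibrium on a set $J$, and let $j\in\mathbb Z$. If $\|z_i-c\|\le1/N$ for all $i\notin J$ with $|i-j|<N$, then $\|z_j-c\|\le\epsilon$.

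Otherwise, take a counterexample $(g_N,z^N,J_N)$ for each $N$, shifted so that $j=0$. By Proposition 5.1, along a subsequence $z^N\to z$ and $J_N\to J$, where $z$ is an $f$-equilibrium on $J$. Moreover, $\|z_0-c\|\ge\epsilon$. If $i\notin J$, then $i\notin J_N$ and $|i|<N$ for all large $N$ in the subsequence, so $z_i=c$. The constant path $c$ is also an $f$-equilibrium on $J$. Corollary 6.2 therefore gives $z_0=c$, a contradiction.

With $N$ as in (P), put
$$n_0=N,\qquad\delta=\frac1{2N},\qquad U=\{g\in\mathfrak M:\rho(g,f)<1/N\}.$$
Given $g\in U$ and a $(g,\delta)$-good pair on $[0,n]$, set $z_i=(x_i,y_i)$ for $0\le i\le n$ and $z_i=c$ otherwise. Then $z$ is a $(g,1/N)$-equilibrium on $J=\{1,\dots,n-1\}$. Outside $J$ it can differ from $c$ only at the times $0$ and $n$. Thus (P) gives (2.2) at $j\in[0,n]$ provided that each endpoint $i\in\{0,n\}$ satisfies
$$|i-j|\ge n_0\qquad\text{or}\qquad\|x_i-x_f\|,\|y_i-y_f\|\le\delta.$$
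This covers every case of assertion (2). $\square$

*Proof of Theorem 2.2.* Let $J=\{1,2,\dots\}$. Regard each pair of sequences starting at $a$ as a path, by giving it the value $a$ at all negative times. For two such paths, the two sums in (3.2) with $g=f$ are exactly the two brackets in (1.2).

By Proposition 5.2, one of these paths, $z=(x,y)$, is an $f$-equilibrium on $J$. Lemma 6.1 with $w=(u,y)$ gives the first inequality in (1.2), and with $w=(x,v)$ it gives the second; the case $w=z$ is trivial. Hence $z$ is $(f)$-overtaking optimal.

Conversely, take any $(f)$-overtaking optimal pair starting at $a$. For a competitor that differs from it only on a finite subset of $J$, both brackets in (1.2) are eventually constant, and hence eventually nonpositive. By (3.2) the pair is an $f$-equilibrium on $J$, so it equals $z$ by Corollary 6.2. $\square$
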